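# Epistemic Logic over Similarity Graphs with Changing Abilities

Claude

*Autonomous unpublished manuscript*

## The Complexity of Satisfiability

**Abstract.** Liang and Wáng showed that satisfiability for their sixteen epistemic logics over weighted graphs is PSPACE complete without common knowledge and EXPTIME complete with it. They later added four operators that update an agent's abilities and three quantifiers over updates, and left the complexity of satisfiability for these extensions open. We determine it for all 2048 resulting languages, both over all models and over similarity models. We assume that the set of abilities is countably infinite, that updates name finite sets, and that quantifiers range over arbitrary sets.

Without quantifiers, the problem is EXPTIME complete if common knowledge or resetting of abilities is available, and PSPACE complete otherwise. With a quantifier, at least three agents and no common knowledge, it is $\Pi^0_1$ complete. With a quantifier and common knowledge, an explicit condition on the operators decides whether it is $\Sigma^1_1$ complete (for at least three agents) or $\Sigma^2_1$ complete (once the number of agents reaches a fixed constant).

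**Keywords:** epistemic logic, similarity model, group knowledge, knowability, axiomatizability, satisfiability problem.

## 1 Introduction

What an agent knows depends on which situations she can tell apart, and this depends on her abilities. Liang and Wáng [10] model this dependence by graphs whose edges carry the abilities that fail to separate two states. Pooling the abilities of a group gives distributed knowledge, and keeping only the shared ones gives mutual knowledge. Their concluding theorem classifies satisfiability for sixteen logics: it is PSPACE complete without common knowledge and EXPTIME complete with it. They also suggest treating knowability and forgetting as changes of ability.

That suggestion is carried out in [11, 12], where abilities are called skills and mutual knowledge is called field knowledge. Four operators add, remove, reset or copy abilities, and three quantifiers range over additions, removals and resettings. With four group operators this gives $2^{11}$ languages. The journal version [12] obtains the PSPACE/EXPTIME classification for the languages without updates or quantifiers, and states the remaining cases as an open problem.

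We extend the classification to all of these languages, with the semantics of [12] and finite sets in the update operators. Table 1 gives the outcome. "Rich" refers to a condition on the operators, given in Definition 2.

| Operators | Satisfiability | Agents | Languages |
|---|---|---|---|
| no quantifier, common knowledge or resetting | PSPACE complete | $\ge1$ | 64 |
| no quantifier; common knowledge or resetting | EXPTIME complete | $\ge1$ | 192 |
| a quantifier; no common knowledge | $\Pi^0_1$ complete | $\ge3$ | 896 |
| a quantifier and common knowledge; not rich | $\Sigma^1_1$ complete | $\ge3$ | 440 |
| a quantifier and common knowledge; rich | $\Sigma^2_1$ complete | $\ge k_0$, a constant | 456 |

*Table 1. The classification for a countably infinite set of abilities. All bounds except the last upper bound also hold when the set of abilities varies with the model, as in [10].*

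The quantifiers range over a full power set, so one might expect each of them to rule out an axiomatization. The third row shows otherwise. Formulas cannot distinguish the power set from certain images of it, and most of our work consists in finding out which images occur.

Several neighbouring results inform the proofs. Modalities indexed by Boolean combinations of attribute sets, without quantifiers, are studied in information logic, where Demri and Sattler [4] obtain EXPTIME bounds. Quantification over modal indices is the subject of term-modal logic. Padmanabha and Ramanujam [14] prove its propositional fragment undecidable, and we borrow from this area the coding of predicates by strings of diamonds. Our setting adds two obstacles: accessibility is monotone in the index, and different agents may range over different families of sets. We handle the second by simulating equality, a device familiar from diagonal-free cylindric algebras (cf. [13]). Wolter [17] showed that common knowledge can destroy axiomatizability in first-order epistemic logic. Finally, Lemma 10 is a version, for Boolean algebras with extra structure, of Ershov's theorem that every Boolean algebra is elementarily equivalent to a quotient of $\wp(\omega)$ (see [2, Section 6.3]).

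Section 2 defines the logics. Section 3 replaces the power set of abilities by an abstract Boolean algebra and derives the axiomatizability result. Section 4 proves the complexity bounds and collects them in Theorem 24. All proofs are in ZFC.

## 2 Syntax and Semantics

### 2.1 Syntax

Fix countably infinite sets $\mathsf{Prop}$ of propositional variables and $\mathsf{Sk}$ of abilities, and a nonempty, at most countable set $\mathsf{Ag}$ of agents.

**Definition 1 (languages).** The full language is given by
$$\begin{aligned}\varphi::={}&p\mid\neg\varphi\mid(\varphi\to\varphi)\mid K_a\varphi\mid C_G\varphi\mid D_G\varphi\mid E_G\varphi\mid M_G\varphi\mid{}\\&(+_S)_a\varphi\mid(-_S)_a\varphi\mid(=_S)_a\varphi\mid(\equiv_b)_a\varphi\mid\boxplus_a\varphi\mid\boxminus_a\varphi\mid\Box_a\varphi .\end{aligned}$$
Here $G\subseteq\mathsf{Ag}$ is finite and nonempty, $S\subseteq\mathsf{Sk}$ is finite and possibly empty, and both are written as lists. For
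$$\mathsf O\subseteq\{C,D,E,M,+,-,=,\equiv,\boxplus,\boxminus,\Box\},$$
the language $\mathcal{EL}(\mathsf O)$ has the Boolean connectives, the operators $K_a$, and the operators in $\mathsf O$. The *quantifiers* are $\boxplus,\boxminus,\Box$.

A hat denotes the dual of an operator, so $\hat K_a=\neg K_a\neg$. We write $\mathsf{Ag}_\varphi$ for the set of agents in $\varphi$, which we may assume nonempty. The languages of [10] are those with $\mathsf O\subseteq\{C,D,M\}$.

**Definition 2 (richness).** $\mathsf O$ is *rich* if one of the following holds:

- (R1) it contains $D$ and $M$;
- (R2) it contains $D$, $\boxminus$, and at least one of $\equiv,\boxplus,\Box$;
- (R3) it contains $M$, $\boxplus$, and at least one of $=,\equiv,\boxminus,\Box$.

### 2.2 Semantic models

**Definition 3 (models [10]).** A *model* is a tuple $(W,A,E,c,\nu)$ with a nonempty set $W$ of states, a set $A$ of abilities, and maps $E:W^2\to\wp(A)$, $c:\mathsf{Ag}\to\wp(A)$ and $\nu:W\to\wp(\mathsf{Prop})$. It is a *similarity model* if $E(s,t)=E(t,s)$ for all $s,t$, and $E(s,t)=A$ implies $s=t$.

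A pair $(s,t)$ is an *$X$-edge* if $X\subseteq E(s,t)$. In particular, every pair is an $\emptyset$-edge. We call $c(a)$ the *value* of $a$.

### 2.3 Semantics

**Definition 4 (satisfaction [10, 12]).** Suppose that $A$ contains the abilities named in the formula. Variables and connectives are interpreted as usual. At a state $s$:

- $K_a\psi$, $D_G\psi$ and $M_G\psi$ say that $\psi$ holds at the end of every $X$-edge from $s$, where $X$ is $c(a)$, $\bigcup_{a\in G}c(a)$ and $\bigcap_{a\in G}c(a)$ respectively.
- $E_G\psi$ says that $K_a\psi$ holds for all $a\in G$, and $C_G\psi$ says that $E_G^n\psi$ holds for all $n\ge1$.
- $(+_S)_a\psi$, $(-_S)_a\psi$, $(=_S)_a\psi$ and $(\equiv_b)_a\psi$ say that $\psi$ holds after $c(a)$ is replaced by $c(a)\cup S$, $c(a)\setminus S$, $S$ and $c(b)$ respectively.
- $\boxplus_a\psi$, $\boxminus_a\psi$ and $\Box_a\psi$ say that $\psi$ holds whenever $c(a)$ is replaced by a set $X\subseteq A$ in the *range* of the quantifier. The range consists of all $X\supseteq c(a)$, all $X\subseteq c(a)$, and all $X$ respectively.

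A formula is *satisfiable* if it holds at a state of a model with $A=\mathsf{Sk}$. It is *s-satisfiable* if the model can be chosen to be a similarity model. We add *with variable abilities* when $A$ may be any set containing the abilities named in the formula. A statement about "(s-)satisfiability" is made for each of the two classes of models.

The conference paper [11] lets the quantifiers add, remove or assign only finite nonempty sets. We do not treat that variant.

### 2.4 Semantic correspondence

The following lemma lets us construct relations instead of edge labels.

**Lemma 5 (realization).** Let $(R_X)_{X\subseteq\mathsf{Sk}}$ be relations on $W$ such that $R_\emptyset=W^2$ and $R_Y\subseteq R_X$ whenever $X\subseteq Y$. There is an edge function on $W\times\wp(\mathsf{Sk})$ such that, for all $s,t,X,Y$,
$$sR_Xt\iff\text{there is }Z\text{ such that }((s,Y),(t,Z))\text{ is an }X\text{-edge}.$$
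If every $R_X$ is symmetric and $R_{\mathsf{Sk}}$ is contained in the identity, this edge function satisfies the two similarity conditions.

*Proof.* Let $Y\odot Z=\mathsf{Sk}\setminus(Y\triangle Z)$. Label $((s,Y),(t,Z))$ by $Y\odot Z$ if $sR_{Y\odot Z}t$, and by $\emptyset$ otherwise. In either case the label $L$ satisfies $sR_Lt$, so $X\subseteq L$ implies $sR_Xt$. Conversely, if $sR_Xt$, choose $Z$ with $Y\odot Z=X$.

Symmetry is inherited. The label $\mathsf{Sk}$ forces $Y=Z$ and $sR_{\mathsf{Sk}}t$, which gives the other condition. ∎

We always give $(s,Y)$ the valuation of $s$. The projection onto $W$ is then a bounded morphism for every $X$.

## 3 Boolean Models and Axiomatizability

Fix a formula $\varphi$. Let $N$ be the finite set of abilities it names, and put $I=\mathsf{Sk}\setminus N$.

### 3.1 Boolean models and covers

**Definition 6 (Boolean models).** A *Boolean model over* a Boolean algebra $B$ is defined like a model, except that $E$ and $c$ take values in the algebra $\wp(N)\times B$. Satisfaction uses the order and operations of this algebra, and a named set $S$ denotes $(S,0)$. In a *Boolean similarity model*, $E$ is symmetric and takes the top value only on the diagonal.

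An ordinary model is a Boolean model over $\wp(A\setminus N)$.

**Lemma 7 (standard translation).** The pointed Boolean (similarity) models of $\varphi$ are described by a sentence of $L_{\omega_1\omega}$. If $\varphi$ does not contain $C$, the sentence is first-order and computable from $\varphi$.

*Proof.* Use one sort for states and one for a Boolean algebra with distinct atoms named by the members of $N$. Such an algebra has the form $\wp(N)\times B$. Transcribe Definition 4, keeping the current value of each agent as a term. Updates substitute terms, and quantifiers become first-order quantifiers over the algebra. Only $C_G$ requires an infinite conjunction. ∎

Let $h$ be a monotone map between bounded posets that preserves both bounds. It *lifts upward* if every $b\ge h(x)$ equals $h(y)$ for some $y\ge x$. *Lifting downward* is dual. Either property implies surjectivity, and each is preserved by composition. A surjective Boolean homomorphism has both.

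**Definition 8 (covers).** An *$\mathsf O$-cover* of $B$ consists of a monotone, bound-preserving map $h:\wp(I)\to B$ and families $\mathcal X_a\subseteq\wp(I)$, for $a\in\mathsf{Ag}_\varphi$, with $h[\mathcal X_a]=B$. Each condition below is required when its operator belongs to $\mathsf O$.

- $D$: $h(\bigcup_{a\in G}X_a)=\bigvee_{a\in G}h(X_a)$ for all groups $G\subseteq\mathsf{Ag}_\varphi$ and all $X_a\in\mathcal X_a$.
- $M$: the same for intersections and meets.
- $=$: each $\mathcal X_a$ contains $\emptyset$.
- $\equiv$ or $\Box$: each $\mathcal X_a$ equals $\wp(I)$.
- $\boxplus$: each $\mathcal X_a$ is closed upward, and $h$ lifts upward.
- $\boxminus$: each $\mathcal X_a$ is closed downward, and $h$ lifts downward.

When no families are specified, they all equal $\wp(I)$.

**Lemma 9 (transfer).** If $\varphi\in\mathcal{EL}(\mathsf O)$ has a Boolean (similarity) model over an algebra with an $\mathsf O$-cover, then $\varphi$ is (s-)satisfiable.

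*Proof.* Put $\bar h(X)=(X\cap N,h(X\setminus N))$, and apply Lemma 5 to
$$R_X=\{(s,t):\bar h(X)\le E(s,t)\}.$$
Call $d:\mathsf{Ag}_\varphi\to\wp(\mathsf{Sk})$ *admissible* if $d(a)\setminus N\in\mathcal X_a$ for all $a$. We claim that, for admissible $d$, a subformula of $\varphi$ holds at $(s,Y)$ under $d$ exactly when it holds at $s$ under $\bar h\circ d$.

The proof is by induction. For $K$, $E$ and $C$, use the bounded morphism. For $D$ and $M$, use in addition that $\bar h$ preserves the relevant union or intersection. Each available update preserves admissibility and commutes with $\bar h$. For each available quantifier, every value in its range keeps $d$ admissible, and $\bar h$ maps this range onto the range in the Boolean model. This proves the claim.

Since $h[\mathcal X_a]=B$, some admissible $d$ satisfies $\bar h\circ d=c$ on $\mathsf{Ag}_\varphi$. ∎

### 3.2 Logics without common knowledge

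Write $\mathfrak c=2^{\aleph_0}$. We use two standard facts [8].

- (Fichtenholz–Kantorovich) $\wp(\omega)$ has a free subalgebra on $\mathfrak c$ generators.
- (Sikorski) A homomorphism $h$ defined on a subalgebra extends to one more generator $x$, with $h(x)=b$, provided that $h(y)\le b\le h(z)$ for all $y\le x\le z$ with $y,z$ in the subalgebra.

**Lemma 10 (quotients).** Let $\mathfrak A$ be a many-sorted structure in a countable language, one sort of which is a Boolean algebra. In some structure elementarily equivalent to $\mathfrak A$, this sort is a homomorphic image of $\wp(\omega)$.

*Proof.* Let $F\subseteq\wp(\omega)$ be free on $\mathfrak c$ generators. Take an ideal $J$ maximal subject to $J\cap F=\{\emptyset\}$, and put $\mathbb B=\wp(\omega)/J$. Then $F$ embeds in $\mathbb B$. By maximality, each nonzero $x\in\mathbb B$ lies above a nonzero $f_x\in F$.

Let $\mathbb B'$ be a subalgebra of size less than $\mathfrak c$. Some free generator $g$ occurs in none of the $f_x$ with $0\ne x\in\mathbb B'$. Both $g$ and $\neg g$ meet every such $x$. Hence:

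$(*)$ the only element of $\mathbb B'$ below $g$ is $0$, and the only one above $g$ is $1$.

Add Skolem functions to $\mathfrak A$ and take a $\mathfrak c^+$-saturated elementary extension $\mathfrak C$. A homomorphism $h$ from such a $\mathbb B'$ into the algebra of $\mathfrak C$ can be extended in two ways.

- Any $x\in\mathbb B$ can be added to its domain. Finitely many of Sikorski's conditions are met by the join of the $h(y)$ involved, so by saturation some $b$ meets all of them.
- Any element $b$ of the algebra of $\mathfrak C$ can be added to its image. By $(*)$, we may put $h(g)=b$.

Enumerate $\mathbb B$ as $(x_\alpha)_{\alpha<\mathfrak c}$ and start with the homomorphism on $\{0,1\}$. At stage $\alpha+1$, add $x_\alpha$ to the domain. Then form the Skolem hull of the current image, and add its Boolean elements to the image one at a time. Take unions at limits. The domain has size at most $|\alpha|+\aleph_0<\mathfrak c$ throughout this stage, so every step is possible.

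The resulting homomorphism is defined on all of $\mathbb B$. Its image is the Boolean sort of its own Skolem hull, and that hull is an elementary substructure of $\mathfrak C$. ∎

**Theorem 11 (axiomatizability).** For formulas without $C$, (s-)satisfiability is in $\Pi^0_1$ and coincides with (s-)satisfiability with variable abilities. Hence the validities without $C$ are recursively enumerable over both classes of models.

*Proof.* Any (similarity) model of $\varphi$, whatever its set of abilities, gives a model of the first-order sentence of Lemma 7. Conversely, suppose that this sentence is satisfiable. By Lemma 10, it has a model in which $\wp(N)\times B$, and therefore $B$, is a homomorphic image of $\wp(I)$. A surjective homomorphism is a cover for every $\mathsf O$, so Lemma 9 applies. Finally, first-order satisfiability is in $\Pi^0_1$. ∎

### 3.3 Covers of countable algebras

Elementary equivalence does not preserve common knowledge. In its presence we have to cover a given countable algebra. The hardest case is that of $\boxplus$ and $\boxminus$ together.

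**Lemma 12 (lifting both ways).** For every countable Boolean algebra $B$, some map $\wp(\omega)\to B$ lifts both upward and downward.

*Proof.* The idea is to read each set as a sequence of instructions for computing an element of $B$, with room left for a further instruction.

*Step 1: instructions.* Let $L$ be the lattice with the five levels
$$\{\bot\}<\{\ell_b^-:b\in B\}<\{\iota\}<\{\ell_b^+:b\in B\}<\{\top\}.$$
Each level is an antichain lying entirely below the next. Let $L$ act on $v\in B$ by
$$\bot v=0,\qquad\ell_b^-v=v\wedge b,\qquad\iota v=v,\qquad\ell_b^+v=v\vee b,\qquad\top v=1.$$
The action is monotone in both arguments. Let $P$ consist of the maps $\omega\to L$ that are eventually $\iota$, ordered pointwise, together with a new least and a new greatest element. This is a countable bounded lattice.

*Step 2: a Boolean algebra over $P$.* Let $B_0=\{0,1\}$, and let $g_0:B_0\to P$ preserve the bounds. Put $B_{n+1}=B_n\times B_n$, with $B_n$ embedded diagonally. Define $g_{n+1}(x,y)$ by one of the rules
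$$g_n(x)\vee(g_n(y)\wedge p),\qquad g_n(x)\wedge(g_n(y)\vee p),$$
arranging that each rule is used infinitely often with each $p\in P$.

The map $g_{n+1}$ is monotone, and it extends $g_n$ by absorption. Under the first rule, the element $(0,x)\le(x,x)$ has value $g_n(x)\wedge p$. Under the second, $(1,x)\ge(x,x)$ has value $g_n(x)\vee p$. So the union $g:B_\omega\to P$, where $B_\omega=\bigcup_nB_n$, lifts both ways.

*Step 3: passing to $\wp(\omega)$.* Consider the structure with sorts $B_\omega$, $P$, $L$ and $(\omega,<)$, with their operations, the map $g$, evaluation of sequences, and constants for the elements of $L$. Lemma 10 gives an equivalent structure, with sorts $P^*$, $L^*$ and $\omega^*$ in place of the last three. By composition we obtain a map $\wp(\omega)\to P^*$ that lifts both ways.

The following first-order facts carry over. The order $\omega^*$ is linear and has no last element. The elements of $P^*$ other than the bounds are maps $\omega^*\to L^*$ that are eventually $\iota$, ordered pointwise. They include the constant map $\iota$ and are closed under changing one entry. The lattice $L^*$ has the same five-level shape as $L$.

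Thus there is a monotone retraction $r:L^*\to L$, sending each new element to an old one on the same level. It remains to find a map $e:P^*\to B$ that lifts both ways.

*Step 4: executing the instructions.* Choose a strictly increasing cofinal sequence $(j_\alpha)_{\alpha<\lambda}$ in $\omega^*$, where $\lambda$ is a limit ordinal. For $x\in P^*$ other than the bounds, put $x_\alpha=r(x(j_\alpha))$. Define $v_0=0$ and $v_{\alpha+1}=x_\alpha v_\alpha$. At a limit $\alpha\le\lambda$, let $v_\alpha$ be:

- $0$, if $x_\beta<\iota$ for cofinally many $\beta<\alpha$;
- otherwise $1$, if $x_\beta>\iota$ for cofinally many $\beta<\alpha$;
- otherwise the eventual value of $v_\beta$ for $\beta<\alpha$.

The last clause makes sense because, by induction, $v$ is constant along any interval of instructions $\iota$. Put $e(x)=v_\lambda$, and let $e$ preserve the bounds.

Each $v_\alpha$ is monotone in $x$, by induction on $\alpha$. At a limit, the reason is that the first condition passes to smaller sequences and the second to larger ones.

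Given $x$ and $b$, choose $\alpha$ such that $x$ is $\iota$ from $j_\alpha$ on. Changing $x(j_\alpha)$ to $\ell_b^-$ gives an element below $x$ with value $e(x)\wedge b$. Changing it to $\ell_b^+$ gives an element above $x$ with value $e(x)\vee b$. The constant sequence has value $0$, so $e$ is onto, which supplies the lifts at the two bounds. ∎

**Lemma 13 (covers).** If $\mathsf O$ is not rich, every countable Boolean algebra $B$ has an $\mathsf O$-cover.

*Proof.* List $B$ as $(b_i)_{i\in I}$, with repetitions if necessary. Put $u(X)=\bigvee_{i\in X}b_i$ for finite $X$, and $u(X)=1$ for infinite $X$. This map preserves unions and lifts upward. Its dual $u^\partial(X)=\neg u(I\setminus X)$ preserves intersections and lifts downward. By Definition 2 there are five cases.

1. $\mathsf O$ contains neither $D$ nor $M$. Use Lemma 12.
2. It contains $D$, but neither $M$ nor $\boxminus$. Use $u$.
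3. It contains $M$, but neither $D$ nor $\boxplus$. Use $u^\partial$.
4. It contains $D$ and $\boxminus$, but none of $M,\equiv,\boxplus,\Box$. Partition $I$ into infinite sets $I_a$, for $a\in\mathsf{Ag}_\varphi$, and let $h_a:\wp(I_a)\to B$ be a copy of $u^\partial$. Put
$$\mathcal X_a=\wp(I_a),\qquad h(X)=\bigvee\nolimits_ah_a(X\cap I_a).$$
The condition for $D$ holds because the $I_a$ are disjoint. To lift $b\le h(X)$ downward, lift $b\wedge h_a(X\cap I_a)$ inside each $X\cap I_a$.
5. It contains $M$ and $\boxplus$, but none of $D,=,\equiv,\boxminus,\Box$. Use the dual of the map in case 4, with $\mathcal X_a=\{X\subseteq I:X\supseteq I\setminus I_a\}$. ∎

## 4 Computational Complexity

Hardness refers to many-one reductions, which run in polynomial time for PSPACE and EXPTIME and are computable otherwise. A set of numbers is in $\Sigma^2_1$ if it has the form
$$\{m:\exists\mathcal Y\subseteq\wp(\mathbb N)\ \theta(m,\mathcal Y)\},$$
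where $\theta$ is a formula of second-order arithmetic with an extra predicate $\mathcal Y$ of sets.

### 4.1 Logics without quantifiers

Let $\varphi$ contain no quantifier, and let $N$ be as in Section 3. The *trace* of a model is the map $\gamma(a)=c(a)\cap N$ on $\mathsf{Ag}_\varphi$. Write $\bar a$ for $c(a)\setminus N$.

After any sequence of updates from $\varphi$, each agent has a value $S$ or $S\cup\bar b$ with $S\subseteq N$. This expression can be computed from $\gamma$ and the updates. So each occurrence of an epistemic operator uses sets denoted by *terms*
$$S,\qquad S\cup\bigcup_{a\in G}\bar a,\qquad S\cup\bigcap_{a\in G}\bar a\qquad(S\subseteq N,\ G\ne\emptyset).$$
Delete the updates. Replace each occurrence of $K,D,E,M$ by $[T]$ and each occurrence of $C$ by $[T]^+$, where $T$ is the set of terms used there. Here $[T]$ is the box for the union of the relations indexed by $T$, and $[T]^+$ is the box for its transitive closure. The result $\varphi^\gamma$ is computable in polynomial time and is equivalent to $\varphi$ in models with trace $\gamma$.

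Following the canonical models of [10], let $t^*$ be the value of a term $t$ when $\bar a=\{H\subseteq\mathsf{Ag}_\varphi:a\in H\}$. We identify the subsets $H$ with distinct abilities outside $N$. Write $t\le t'$ if $t^*\subseteq t'^*$, and call $t$ *null* if $t^*=\emptyset$. Both properties can be tested in polynomial space.

A *term structure* is a Kripke model with a relation $R_t$ for each term of $\varphi^\gamma$, such that $R_{t'}\subseteq R_t$ whenever $t\le t'$, and $R_t$ is universal for null $t$.

**Lemma 14 (elimination of updates).** $\varphi$ is (s-)satisfiable if and only if some $\varphi^\gamma$ is satisfied in a (symmetric) term structure. The same holds with variable abilities.

*Proof.* In any model, an ability $i\notin N$ belongs to the value of $t$ exactly when $\{a\in\mathsf{Ag}_\varphi:i\in c(a)\}\in t^*$. So $t\le t'$ implies inclusion of values, and null terms have empty value. The edges for the values of the terms therefore form a term structure.

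Conversely, given a term structure, let $R_\emptyset$ be universal, and put $R_X=\bigcup\{R_t:X\subseteq t^*\}$ for $X\neq\emptyset$. Then $R_{t^*}=R_t$ and $R_{\mathsf{Sk}}=\emptyset$. Apply Lemma 5, and set $c(a)=\gamma(a)\cup\{H:a\in H\}$. ∎

**Lemma 15 (upper bounds).** Without quantifiers, (s-)satisfiability is in EXPTIME. If $C$ and $=$ are also absent, it is in PSPACE.

*Proof.* We try all traces $\gamma$ in turn.

For the first bound, we use the fact that satisfiability of PDL with converse is in EXPTIME [16]. Take atomic programs $\pi$ and $\pi_t$, one for each term $t$. Translate a non-null $t$ as $\bigcup_{t'\ge t}\pi_{t'}$, adding the converses in the symmetric case. Translate a null term as the star of the union of all these atomic programs and their converses. A term structure gives a PDL model by taking $\pi_t=R_t$ and $\pi$ universal. Conversely, each connected component of a PDL model gives a term structure.

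If $C$ and $=$ are absent, there are no boxes $[T]^+$. There are also no null terms, since every $t^*$ contains $H=\mathsf{Ag}_\varphi$. We use a Ladner-style search [9].

A *type* is a set of subformulas of $\varphi^\gamma$ that respects the Boolean connectives. Write $\Gamma\to_t\Delta$ if $\chi\in\Delta$ whenever $[T]\chi\in\Gamma$ and some $t'\in T$ satisfies $t'\le t$. In the symmetric case, require this also with $\Gamma$ and $\Delta$ exchanged. Every type is *$0$-good*. A type $\Gamma$ is *$(d+1)$-good* if, for each subformula $[T]\psi\notin\Gamma$, there are $t\in T$ and a $d$-good $\Delta$ with $\Gamma\to_t\Delta$ and $\psi\notin\Delta$.

Types realized in a (symmetric) term structure are $d$-good for all $d$. Conversely, unfold the witnesses for a $d$-good type into a tree, whose nodes carry types and counters. Put an edge chosen for $t$ into every $R_{t'}$ with $t'\le t$, in both directions in the symmetric case. This is a term structure.

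At a node with counter $k$, a subformula of modal depth at most $k$ is true exactly when it belongs to the type. This follows by induction on subformulas, since all neighbours have counter at least $k-1$. It therefore suffices to find a $|\varphi|$-good type containing $\varphi^\gamma$, which a depth-first search does in polynomial space. ∎

**Lemma 16 (lower bounds).** Already with one agent, (s-)satisfiability is PSPACE hard for $\mathcal{EL}(\emptyset)$, and EXPTIME hard for $\mathcal{EL}(\{C\})$ and $\mathcal{EL}(\{=\})$.

*Proof.* As noted in [10], the first claim is the PSPACE hardness of the modal logics K and KB [9, 3].

It is EXPTIME hard to decide whether some Kripke model makes a given basic modal formula $\chi$ true everywhere and a variable $p$ true somewhere [5, 15]. By naming subformulas with new variables, we may assume that $\chi$ has modal depth at most one. Take new variables $q_j$, for $j\in\mathbb Z_3$. Obtain $\chi'$ by replacing each box subformula, with body $\psi$, by
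$$\bigwedge\nolimits_j\big(q_j\to K_a(q_{j+1}\to\psi)\big),$$
and adding the conjunct that exactly one $q_j$ holds. Consider $p\wedge U\chi'$, where $U\psi$ is either $\psi\wedge C_{\{a\}}\psi$ or $(=_\emptyset)_aK_a(=_{\{i\}})_a\psi$ for a fixed ability $i$.

A Kripke model $(W,R,V)$ as above gives a similarity model of this formula on $W\times\mathbb Z_3$. Put $c(a)=\{i\}$, and let $(s,j)$ satisfy $q_j$ and the variables true at $s$. Join $(s,j)$ and $(t,j+1)$ by an undirected edge labelled $\{i\}$ when $sRt$. All other labels are empty.

Conversely, given a model of the formula, take the states over which $U$ ranges. Let $R$ consist of the edges for $a$ that lead from a $q_j$-state to a $q_{j+1}$-state. Then $\chi$ holds everywhere and $p$ somewhere. ∎

### 4.2 Upper bounds with quantifiers and common knowledge

**Lemma 17.** For every $\mathsf O$, (s-)satisfiability is in $\Sigma^2_1$. If $\mathsf O$ is not rich, it is in $\Sigma^1_1$ and coincides with (s-)satisfiability with variable abilities.

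*Proof.* When $A=\mathsf{Sk}$, there are $\mathfrak c$ assignments of values to $\mathsf{Ag}_\varphi$. Start from a state satisfying $\varphi$, and close under choosing a witness for each false epistemic subformula under each assignment. For $C_G$, the witness is a finite path. The resulting submodel has at most $\mathfrak c$ states and, by induction, preserves all subformulas under all assignments.

Its states, edge function and truth table can be coded by one subset of $\wp(\mathbb N)$. Correctness of the code is a statement of second-order arithmetic, uniformly in $\varphi$. This proves the first claim.

Now let $\mathsf O$ not be rich. If $\varphi$ is (s-)satisfiable with variable abilities, Lemma 7 and the Löwenheim–Skolem theorem for $L_{\omega_1\omega}$ give a countable Boolean (similarity) model. If $\varphi$ has such a model, it is (s-)satisfiable by Lemmas 13 and 9. The existence of a countable Boolean (similarity) model with a correct truth table is a $\Sigma^1_1$ condition. ∎

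### 4.3 Lower bounds with quantifiers

**Reduction from first-order logic.** Fix a quantifier $Q$ and a set $V$ of $n\ge3$ agents, including $x,y,z$. These agents also serve as first-order variables. Fix a finite relational signature whose arities are positive and less than $n$. We write equality as $\approx$ and use it only between distinct variables.

A sentence is *simple* if its variables are in $V$ and no variable is quantified again within its own scope. Let $\mathrm{Eq}$ be the conjunction of the universal closures of the following formulas, for distinct $u,v,w\in V$:
$$\exists v\,\top,\qquad\exists w\,(v\approx w),\qquad v\approx w\to w\approx v,\qquad u\approx v\wedge v\approx w\to u\approx w,$$
$$v\approx w\to(\alpha\leftrightarrow\alpha').$$
In the last formula, $\alpha$ is any relational atom and $\alpha'$ results from replacing one occurrence of $v$ by $w$. The sentence $\mathrm{Eq}$ is simple and valid.

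**Definition 18 (rewriting).** Take new propositional variables $e_v,o_v$ for $v\in V$, and $p_\alpha$ for each atom $\alpha$, including equalities. Put $\delta_v=\hat K_ve_v\wedge\neg\hat K_vo_v$. The rewriting $\tau$ commutes with the connectives, and
$$\tau(\alpha)=\hat K_{v_1}\cdots\hat K_{v_k}p_\alpha\quad\text{for }\alpha=R(v_1,\dots,v_k),\qquad\tau(\forall v\,\psi)=Q_v(\delta_v\to\tau(\psi)).$$
Inside modal formulas, first-order atoms and quantifiers abbreviate their rewritings.

If the signature has a binary symbol $\prec$, take a new variable $r$ and write $C^*\psi$ for $\psi\wedge C_{\{z\}}\psi$. Let $\mathrm{Rank}$ be the conjunction, for $(v,w)\in\{(x,y),(y,x)\}$, of
$$\forall v\,\neg C^*\neg\hat K_vr,\qquad\forall v\forall w\,\Big(w\prec v\to\neg\hat K_vr\wedge C^*(\hat K_z\hat K_vr\to\hat K_wr)\Big).$$

**Lemma 19 (decoding).** Let $\sigma$ be simple, and let $\tau(\sigma\wedge\mathrm{Eq})$ hold at a state $s$ of a model with any set of abilities. Let $U_v$ be the set of values in the range of $Q_v$ that make $\delta_v$ true at $s$. There are a structure $\mathfrak A\models\sigma$ and surjections $U_v\to\mathfrak A$ under which every atom has the truth value of its rewriting at $s$. If $\mathrm{Rank}$ also holds at $s$, then $\prec$ is well-founded in $\mathfrak A$.

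*Proof.* Regard the nonempty sets $U_v$ as disjoint *sorts*. The truth of a rewritten atom at $s$ depends only on the values of its own variables. The rewritten equalities thus define a symmetric graph $\sim$ between elements of different sorts. Every element has a neighbour in every other sort, and $\sim$ is transitive on triples of distinct sorts.

Connected elements of different sorts are adjacent. Otherwise take a shortest path $X_0\sim\dots\sim X_m$ between them. By minimality and transitivity, it alternates between two sorts. Choose $Z\sim X_0$ of a third sort. Transitivity gives $Z\sim X_i$ for each $i$ in turn, and then $X_0\sim X_m$, a contradiction.

Let the universe of $\mathfrak A$ be the set of connected components. Each component meets every sort, and the rewritten equalities express identity of components.

Fix a $k$-ary symbol $R$. The rewritten atoms assign a truth value to each $k$-tuple in which entries of the same sort are equal. By the last formula of $\mathrm{Eq}$, this value does not change when one entry moves, within its component, to a sort that the tuple does not use. Such a sort always exists, since $k<n$.

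These moves first make the sorts of a tuple distinct. They then turn it into any other tuple with distinct sorts and the same components: place the entries one at a time, first moving away the entry, if any, that occupies the required sort. So the value depends only on the components, and this defines $R$ in $\mathfrak A$.

Since $\sigma$ is simple, each $Q_v$ is evaluated while $v$ still has its initial value. Its relativized range is therefore $U_v$, and induction on subformulas gives $\mathfrak A\models\sigma$.

Now assume $\mathrm{Rank}$. For $v\in\{x,y\}$ and $X\in U_v$, let $\rho(X)$ be the least length of a path of $c(z)$-edges from $s$ to a state where $\hat K_vr$ holds with value $X$. It exists by the first formula. Suppose $Y\in U_w$, for the other variable $w\in\{x,y\}$, represents a $\prec$-predecessor of $X$. Then $\rho(X)>0$. The penultimate state of a shortest path satisfies $\hat K_z\hat K_vr$, and hence $\hat K_wr$. Thus $\rho(Y)<\rho(X)$.

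An infinite descending chain, represented alternately in $U_x$ and $U_y$, would give an infinite descending sequence of natural numbers. ∎

**Lemma 20 (encoding).** If a simple sentence $\sigma$ has a model $\mathfrak A$ of size at most $\mathfrak c$, then $\tau(\sigma\wedge\mathrm{Eq})$ is s-satisfiable. If some $\mathrm{rk}:\mathfrak A\to\mathbb N$ satisfies $\mathrm{rk}(m')<\mathrm{rk}(m)$ whenever $m'\prec m$, then so is $\tau(\sigma\wedge\mathrm{Eq})\wedge\mathrm{Rank}$.

*Proof.* Choose disjoint infinite sets $A_v\subseteq\mathsf{Sk}$ and elements $i_v\in A_v$, for $v\in V$. Choose pairwise incomparable *codes* $X_{v,m}$, for $m\in\mathfrak A$, with $i_v\in X_{v,m}\subseteq A_v$. There are enough of them: split $A_v\setminus\{i_v\}$ into pairs and select one element of each pair. Put $c(v)=A_v$ if $Q=\boxminus$, and $c(v)=\{i_v\}$ otherwise. Every code for $v$ is then in the range of $Q_v$.

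Build an undirected labelled tree by attaching the following to a root $s_0$:

- for each code $X_{v,m}$, a leaf satisfying $e_v$, by an edge with that label;
- for each proper subset of a code for $v$, a leaf satisfying $o_v$, by an edge with that label;
- for each atom $\alpha=R(v_1,\dots,v_k)$ and each $(m_1,\dots,m_k)\in R^{\mathfrak A}$, a path with labels $X_{v_1,m_1},\dots,X_{v_k,m_k}$ whose last state satisfies $p_\alpha$.

Variables are true only where stated, and all other pairs have label $\emptyset$. No label equals $\mathsf{Sk}$, so this is a similarity model.

At $s_0$, the formula $\delta_v$ holds exactly when the value of $v$ is a code for $v$. For nonempty $X$, all $X$-edges are edges of the tree. A walk of length $k$ from the root to a state of depth $k$ must follow its branch. Since the codes are incomparable, $\tau(\alpha)$ holds for a tuple of codes exactly when $\alpha$ holds for the coded elements. The first claim follows by induction.

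For the second, add a path $s_0,s_1,s_2,\dots$ whose edges have label $c(z)$. For $v\in\{x,y\}$, $m\in\mathfrak A$ and $j\ge\mathrm{rk}(m)$, attach to $s_j$ a leaf satisfying $r$, by an edge labelled $X_{v,m}$. This does not affect the preceding argument.

With value $X_{v,m}$, the formula $\hat K_vr$ holds exactly at the $s_j$ with $j\ge\mathrm{rk}(m)$. This gives the first formula of $\mathrm{Rank}$. If $m'\prec m$, then $\mathrm{rk}(m)\ge1$, so $\hat K_vr$ fails at $s_0$. Moreover, $\hat K_z\hat K_vr$ then holds only at states $s_j$ with $j\ge\mathrm{rk}(m)-1\ge\mathrm{rk}(m')$. This gives the second formula. ∎

**Reductions from tiling problems.** Let $T$ be a finite set of tiles with horizontal and vertical matching relations $T_h,T_v\subseteq T^2$. Whether they tile $\mathbb N^2$ is $\Pi^0_1$ complete [1]. Whether they do so with a given tile $t_0$ occurring infinitely often in the bottom row is $\Sigma^1_1$ complete [6, 7].

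**Lemma 21.** Let $Q$ be a quantifier and $|\mathsf{Ag}|\ge3$. Then (s-)satisfiability is $\Pi^0_1$ hard for $\mathcal{EL}(\{Q\})$ and $\Sigma^1_1$ hard for $\mathcal{EL}(\{Q,C\})$.

*Proof.* Use binary symbols $S$ and $P_t$, for $t\in T$. Let $\sigma$ be the conjunction of $\forall x\exists y\,S(x,y)$, the statement that every pair satisfies exactly one $P_t$, and
$$\forall x\forall y\forall z\Big(S(x,y)\to\bigvee_{(t,t')\in T_h}\big(P_t(x,z)\wedge P_{t'}(y,z)\big)\wedge\bigvee_{(t,t')\in T_v}\big(P_t(z,x)\wedge P_{t'}(z,y)\big)\Big).$$
A tiling gives a model of $\sigma$ on $\mathbb N$, with $S$ the successor relation. In any model, two infinite $S$-chains $(m_i)$ and $(m'_j)$ give a tiling, with the tile of $(m_i,m'_j)$ at position $(i,j)$. By Lemmas 19 and 20, $\tau(\sigma\wedge\mathrm{Eq})$ is (s-)satisfiable exactly when a tiling exists.

For the second claim, let $\sigma'$ be the conjunction of $\sigma$ and
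$$\exists z\forall x\forall y\,\big(S(x,y)\to P_{t_0}(x,z)\vee y\prec x\big),$$
and use $\tau(\sigma'\wedge\mathrm{Eq})\wedge\mathrm{Rank}$. A model of this formula decodes to a model of $\sigma'$ with $\prec$ well-founded. Let $m'_0$ be a witness for $z$. If $t_0$ occurred only finitely often in the bottom row, a tail of $(m_i)$ would be descending.

Conversely, take a recurring tiling. Let $\mathrm{rk}(i)$ be the least $d\ge0$ such that $t_0$ is at $(i+d,0)$, and let $j\prec i$ mean $\mathrm{rk}(j)<\mathrm{rk}(i)$. Then $\sigma'$ holds, and Lemma 20 applies. ∎

**Reduction from third-order arithmetic.** A rich language can force every set of numbers to be represented. The reason is the following observation.

**Lemma 22 (fullness).** Let $\mathcal S\subseteq\wp(\mathbb N)$ contain all singletons and all sets $[n,\infty)$. Let $H:\wp(A')\to\mathcal S$ preserve binary unions, with $H(A')=\mathbb N$. Suppose that whenever $S\in\mathcal S$ and $S\subseteq H(X)$, some $Y\subseteq X$ has $H(Y)=S$. Then $\mathcal S=\wp(\mathbb N)$.

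*Proof.* Choose $X_0\supseteq X_1\supseteq\cdots$ with $H(X_n)=[n,\infty)$, and $Y_n\subseteq X_n$ with $H(Y_n)=\{n\}$. Given $S\subseteq\mathbb N$, put $Z=\bigcup_{n\in S}Y_n$. Since $H$ is monotone, $S\subseteq H(Z)$. For every $m$,
$$Z\subseteq X_m\cup\bigcup_{n\in S,\ n<m}Y_n,$$
so $H(Z)\subseteq[m,\infty)\cup S$. Hence $S=H(Z)\in\mathcal S$. ∎

**Lemma 23.** There is a constant $k_0$ such that, if $|\mathsf{Ag}|\ge k_0$ and $\mathsf O$ is rich and contains $C$ and a quantifier, then (s-)satisfiability is $\Sigma^2_1$ hard. The same holds with variable abilities.

*Proof.* Fix $\theta$ such that $\{m:\exists\mathcal Y\,\theta(m,\mathcal Y)\}$ is $\Sigma^2_1$ complete.

*The first-order part.* Given $m$, use unary symbols $\mathrm{Num},\mathcal Y,Z_0,\dots,Z_m$, binary symbols $\prec,\in$, and ternary symbols for addition and multiplication. The *extension* of an element $y$ is $\{x\in\mathrm{Num}:x\in y\}$. Let $\sigma_m$ state the following:

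- $\mathrm{Num}$, ordered by $\prec$, is the nonnegative part of a discretely ordered ring;
- for each number $x$, the sets $\{x\}$ and $[x,\infty)$ are extensions;
- elements with the same extension agree on $\mathcal Y$;
- $Z_0$ holds exactly of zero, and each $Z_{i+1}$ holds exactly of the successor of the element in $Z_i$;
- $\theta$ holds of the element in $Z_m$, with set variables ranging over extensions.

Put each conjunct separately in prenex form. Then $\sigma_m$ is simple, over a set $V$ of at least four variables that does not depend on $m$. Take two further agents $a,b$, and put $k_0=|V|+2$.

*The modal part.* The quantifier $\Box_v$ is definable both as $\boxminus_v\boxplus_v$ and as $(=_\emptyset)_v\boxplus_v$. So a rich language with a quantifier falls under one of the following cases, or under its dual, obtained by exchanging $D$ with $M$ and $\boxminus$ with $\boxplus$.

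- (A) $D$, $M$ and some $Q\in\{\boxminus,\Box\}$ are available.
- (B) $D$, $\boxminus$ and $Q=\Box$ are available.
- (B′) $D$, $\equiv$ and $Q=\boxminus$ are available.

We treat these three cases first. For $\Omega\in\{K_a,K_b,D_{\{a,b\}},M_{\{a,b\}}\}$, write $x\in[\Omega]$ for $K_x\Omega\neg q$, where $q$ is a new variable. Set notation is expanded by quantifying $x$ over $\mathrm{Num}$. For example, $[K_a]=y$ stands for
$$\forall x\,\big(\mathrm{Num}(x)\to(x\in[K_a]\leftrightarrow x\in y)\big).$$
Consider the formulas
$$\begin{array}{ll}
(1)&Q_a\,\exists y\,([K_a]=y),\\
(2)&\forall y\,\hat Q_a([K_a]=y)\ \wedge\ \forall y\,\hat Q_b([K_b]=y),\\
(3)&Q_aQ_b\,([D_{\{a,b\}}]=[K_a]\cup[K_b]),\\
(4)&Q_aQ_b\,([M_{\{a,b\}}]=[K_a]\cap[K_b]),\\
(5)&Q_a\,\forall y\,\big(y\subseteq[K_a]\to\hat\boxminus_a([K_a]=y)\big).
\end{array}$$
In case (A), let $\mathrm{Full}$ be the conjunction of (1)–(4). In case (B), let it be the conjunction of (1)–(3) and (5). In case (B′), prefix the latter conjunction by $(\equiv_a)_b$. The reduction maps $m$ to
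$$\varphi_m=\tau(\sigma_m\wedge\mathrm{Eq})\wedge\mathrm{Rank}\wedge\mathrm{Full}.$$

*From a model of $\varphi_m$ to a witness.* Let $\varphi_m$ hold at $s$, in a model with any set $A$ of abilities. Lemma 19 gives $\mathfrak A\models\sigma_m$ with $\prec$ well-founded, so we may identify $\mathrm{Num}$ with $\mathbb N$. Let $\mathcal S$ be the family of extensions. It suffices to show that $\mathcal S=\wp(\mathbb N)$, since $\mathcal Y$ then gives a witness for $\theta$ in the standard sense.

Fix a representative in $U_x$ of each number. For $X\subseteq A$, let $H(X)$ be the set of numbers whose representative satisfies $x\in[K_a]$ at $s$ when $a$ has value $X$. The map $H$ is monotone. On these representatives, each $[\Omega]$ denotes $H(X)$, where $X$ is the set of abilities that $\Omega$ uses.

The ranges of $Q_a$ and $Q_b$ are power sets, so their intersection is $\wp(A')$ for some $A'\subseteq A$. In cases (B) and (B′) the two ranges coincide. By (1), $H$ maps $\wp(A')$ into $\mathcal S$, and for these values of $a$ the truth of $x\in[K_a]$ does not depend on the choice of representatives. By (3), $H$ preserves binary unions on $\wp(A')$.

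In cases (B) and (B′), formula (2) and monotonicity give $H(A')=\mathbb N$, and (5) gives the last hypothesis of Lemma 22.

In case (A), formula (2) gives $X$ and $Y$ in the respective ranges with $H(X)=H(Y)=\mathbb N$. Then $X\cap Y\subseteq A'$, so (4) gives $H(A')=\mathbb N$. Next let $X\subseteq A'$, and let $S\in\mathcal S$ satisfy $S\subseteq H(X)$. By (2), some $Y$ in the range of $Q_b$ has $H(Y)=S$. By (4), $H(X\cap Y)=S$.

So Lemma 22 applies in every case.

*From a witness to a model of $\varphi_m$.* A witness $\mathcal Y$ gives a model of $\sigma_m$ on the disjoint union of $\mathbb N$ and $\wp(\mathbb N)$, with $\prec$ holding only between numbers. Take the tree of Lemma 20, with $\mathrm{rk}(n)=n$ on numbers and rank $0$ on sets. Choose $c(a)=c(b)$ so that both ranges are $\wp(\mathsf{Sk})$.

Enumerate $\mathsf{Sk}$ without repetition as $(j_n)_{n\in\mathbb N}$. For each $n$, attach to the root a path with the two labels $X_{x,n}$ and $\mathsf{Sk}\setminus\{j_n\}$, whose last state satisfies $q$. The result is still a similarity model, and the verification in Lemma 20 is unaffected. Now $H(X)=\{n:j_n\in X\}$. This is a Boolean isomorphism onto $\wp(\mathbb N)$, so (1)–(5) hold.

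*The dual cases.* Exchange $D$ with $M$ and $\boxminus$ with $\boxplus$ in $\mathrm{Full}$, and let $x\in[\Omega]$ stand for $\neg K_x\Omega\neg q$. Describe the values of $a$ and $b$ by their complements. Both directions then go through as above, with the monotone map $X\mapsto\mathbb N\setminus H(A\setminus X)$ in place of the map $H$ defined from $K_xK_a\neg q$. ∎

### 4.4 The classification

**Theorem 24.** Over the countably infinite set of abilities $\mathsf{Sk}$, both satisfiability and s-satisfiability for $\mathcal{EL}(\mathsf O)$ are:

1. PSPACE complete, if $\mathsf O$ contains no quantifier and neither $C$ nor $=$;
2. EXPTIME complete, if $\mathsf O$ contains no quantifier but contains $C$ or $=$;
3. $\Pi^0_1$ complete, if $\mathsf O$ contains a quantifier but not $C$, and $|\mathsf{Ag}|\ge3$;
4. $\Sigma^1_1$ complete, if $\mathsf O$ contains a quantifier and $C$ but is not rich, and $|\mathsf{Ag}|\ge3$;
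5. $\Sigma^2_1$ complete, if $\mathsf O$ contains a quantifier and $C$ and is rich, and $|\mathsf{Ag}|\ge k_0$.

Clauses 1–4 and the lower bound in clause 5 also hold with variable abilities.

*Proof.* Clauses 1 and 2 follow from Lemmas 15 and 16. Clause 3 follows from Theorem 11 and Lemma 21, clause 4 from Lemmas 17 and 21, and clause 5 from Lemmas 17 and 23.

In clauses 1–4, variable abilities give the same satisfiable formulas, by Lemma 14, Theorem 11 and Lemma 17. The remaining assertion is part of Lemma 23. ∎

The complexity theorem of [10] is the case $\mathsf O\subseteq\{C,D,M\}$ with variable abilities. Since no $\Sigma^1_1$-hard set has a recursively enumerable complement, Lemmas 15 and 21 and Theorem 11 also give the following.

**Corollary 25.** Let $|\mathsf{Ag}|\ge3$. Over either class of models, the set of validities of $\mathcal{EL}(\mathsf O)$ is decidable if and only if $\mathsf O$ contains no quantifier. It is recursively enumerable if and only if $\mathsf O$ does not contain both $C$ and a quantifier.

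## 5 Conclusion

Explicit changes of ability keep satisfiability within the two classes found in [10]. Resetting is the only update that moves a logic from PSPACE to EXPTIME completeness, because an agent without abilities supplies a universal modality. With three agents, each quantifier makes the logic undecidable, but the validities remain recursively enumerable until common knowledge is added. Beyond that point, the degree depends on whether the language can force all sets of numbers to be represented.

Some questions remain. Our lower bounds for quantifiers do not cover one or two agents, and we have not minimized $k_0$. The $\Sigma^2_1$ upper bound is proved only for a countable set of abilities. Finally, Theorem 11 axiomatizes the logics without common knowledge through a first-order translation, and a natural proof system in the modal language itself has yet to be found.
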